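\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[textheight=630pt, textwidth=468pt, centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\abrac}[1]{\langle #1\rangle}
\DeclareMathOperator{\mean}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diver}{div}

\begin{document}

\title{A short proof of robust analysis $\ell_1$-recovery\\
from Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analysis $\ell_1$-minimization reconstructs a signal from noisy linear
measurements by exploiting the sparsity of a linear transform of the signal.
Kabanava, Rauhut and Zhang gave a sufficient number of Gaussian measurements
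whose leading term never exceeds the dimension. We prove their theorem, with
the same constants, from the Pythagorean theorem and Gaussian integration by
parts. The proof uses no polar cones or subdifferentials, and it quotes no
comparison or concentration theorem.
\end{abstract}

\section{Introduction}

Compressive sensing studies how structured signals can be reconstructed from
few linear measurements \cite{FR}. In the analysis model the structure is that
a given transform of the signal, such as its discrete gradient or its sequence
of frame coefficients, has many zero entries. Early bounds on the number of
Gaussian measurements for total variation \cite{CX} and for frames \cite{KR}
can exceed the dimension when the transform is only moderately sparse.
Kabanava, Rauhut and Zhang \cite{KRZ} found a bound for arbitrary analysis
operators that does not have this defect. More detailed calculations have since
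led to finer estimates \cite{DHA,GKM}. Our subject is the proof of the theorem
in \cite{KRZ}.

That proof follows the scheme of \cite{CRPW}, of which \cite{Tropp} gives a
concise account. Its probabilistic part quotes Gordon's escape through a mesh
theorem \cite{Go88}, which is usually derived from Gordon's minimax comparison
theorem \cite{Go85} and from concentration of measure. Its geometric part bounds
the Gaussian width of a tangent cone in four steps. Polarity reduces the width to
the distance from a scaled subdifferential \cite{St09,CRPW}. The subdifferential
is identified by a chain rule. An argument of Foygel and Mackey \cite{FM}, with
an optimal choice of the scale, bounds the distance in terms of the width of the
subdifferential. Finally, this second width is computed. We shorten both parts.

To fix the setting, let $x\in\RR^d$ be observed through
\[
y=Mx+w,\qquad \norm{w}_2\leq\eta,
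\]
where $M\in\RR^{m\times d}$. Let $\Omega\in\RR^{p\times d}$ be a non-zero matrix,
the \emph{analysis operator}, and let $\Lambda=\{j:(\Omega x)_j=0\}$ be the
\emph{cosupport} of $x$. The signal is estimated by a solution $\hat x$ of
\begin{equation}\label{eq:program}
\min_{z\in\RR^d}\;\norm{\Omega z}_1\quad\text{subject to}\quad
\norm{Mz-y}_2\leq\eta.
\end{equation}

\subsection{Main Results}

For a standard Gaussian vector $g\in\RR^d$ put
\begin{equation}\label{eq:muL}
\mu=\mean\norm{\Omega_\Lambda g}_1,\qquad
L=\max_{\norm{z}_2\leq1}\norm{\Omega z}_1,
\end{equation}
so that $0\leq\mu\leq L\sqrt d$. The theorem of \cite{KRZ} says that, up to terms
of lower order, $d-\mu^2/L^2$ Gaussian measurements suffice for robust recovery.
We prove the exact statement as Theorem~\ref{th:main} and deduce the bounds of
\cite{KRZ} for total variation and for frames in Section~\ref{sec:explicit}.
There are two simplifications.

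First, the four geometric steps are replaced by the single inequality
\eqref{eq:pythagoras}. The error $\hat x-x$ lies in a cone on which an explicit
$L$-Lipschitz function with Gaussian mean $\mu$ is non-positive. Hence $g$ has
average distance at least $\mu/L$ from this cone, and the Pythagorean theorem
leaves at most $d-\mu^2/L^2$ for the squared width. The same orthogonal splitting
underlies the known relations between the sizes of a convex cone and its polar
\cite{CRPW,ALMT}. Here no dual object is formed and no parameter is optimized.
A reader who takes Gordon's theorem for granted, as \cite{KRZ} does, needs only
the short Lemmas~\ref{lem:error} and~\ref{lem:width}.

Second, we prove Gordon's escape theorem, tail bound included, by one
differential inequality. The ingredients of this argument are known.
Interpolation of a smoothed maximum is Chatterjee's method for the
Sudakov--Fernique inequality \cite{Ch}. Khaoulani \cite{Kh} obtained Gordon's
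bound for the expectation from an inequality for a single maximum of Lipschitz
functions. The closest work is that of Stojnic \cite{St16}, who proved the bound
for the expectation, and exponential variants of the comparison, by essentially
the interpolation used below. We take the average over the auxiliary Gaussian
vectors \emph{inside} the exponential, a device familiar from the martingale
proof of Gaussian concentration \cite{CIS} and from Guerra's interpolation
\cite{Gu}. This adds one term to the derivative and removes the need for a
separate concentration argument.

\subsection{Notation}

The matrix $\Omega_\Lambda$ consists of those rows $\omega_j$ of $\Omega$ for
which $j\in\Lambda$. The sign is applied entrywise, with $\sgn(0)=0$, and
$S^{d-1}$ is the Euclidean unit sphere. Matrices carry the Frobenius inner product
and norm $\norm{\cdot}_F$. A random vector or matrix is \emph{standard Gaussian}
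if its entries are independent $N(0,1)$ variables. From
Section~\ref{sec:escape} on, $M\in\RR^{m\times d}$, $h\in\RR^m$ and $g\in\RR^d$
are independent and standard Gaussian. We set $E_m=\mean\norm{h}_2$. The Gaussian
width of a non-empty set $T\subset S^{d-1}$ is
$\ell(T)=\mean\sup_{v\in T}\abrac{g,v}\geq0$.

\section{Recovery with a Gaussian matrix}

\subsection{A deterministic guarantee}

Define
\[
f(z)=\abrac{\sgn(\Omega x),\Omega z}+\norm{\Omega_\Lambda z}_1,\qquad
T_x=\{v\in S^{d-1}: f(v)\leq0\}.
\]
The function $f$ is positively homogeneous. Its two terms involve disjoint sets
of rows of $\Omega$, so
\begin{equation}\label{eq:lipschitz}
f(z)-f(z')\leq\norm{\Omega(z-z')}_1\leq L\norm{z-z'}_2
\qquad\text{for all }z,z'\in\RR^d.
\end{equation}
The usual recovery criterion \cite[Proposition~2.2]{CRPW} takes the following
form.

\begin{lemma}\label{lem:error}
Let $\tau>0$ and suppose that $\norm{Mv}_2\geq\tau$ for all $v\in T_x$. Then
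$\norm{x-\hat x}_2\leq2\eta/\tau$ for every solution $\hat x$ of
\eqref{eq:program}.
\end{lemma}

\begin{proof}
Put $z=\hat x-x$. Since $x$ is feasible and $\Omega_\Lambda x=0$,
\[
\norm{\Omega x}_1\geq\norm{\Omega\hat x}_1\geq f(\hat x)=\norm{\Omega x}_1+f(z).
\]
Thus $f(z)\leq0$, and homogeneity gives
$\tau\norm{z}_2\leq\norm{Mz}_2\leq\norm{M\hat x-y}_2+\norm{w}_2\leq2\eta$.
\end{proof}

\subsection{Escape through a mesh by one interpolation}\label{sec:escape}

Our tool is integration by parts: if $\xi$ is standard Gaussian and $F$ is a
$C^1$ vector field that, together with its first derivatives, grows at most
exponentially, then
\begin{equation}\label{eq:ibp}
\mean\abrac{\xi,F(\xi)}=\mean\diver F(\xi).
\end{equation}
For example, $F(h)=\norm{h}_2h$ gives $\mean\norm{h}_2^3=(m+1)E_m$. Since
$m^2=(\mean\norm{h}_2^2)^2\leq E_m\mean\norm{h}_2^3$ by the Cauchy--Schwarz
inequality, we obtain the familiar estimate
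\begin{equation}\label{eq:Em}
E_m\geq\frac{m}{\sqrt{m+1}}.
\end{equation}

\begin{theorem}[Gordon \cite{Go88}]\label{th:escape}
For every non-empty $T\subset S^{d-1}$ and every $t>0$,
\[
\PP\brac{\inf_{v\in T}\norm{Mv}_2<E_m-\ell(T)-t}\leq e^{-t^2/2}.
\]
\end{theorem}

\begin{proof}
Let $v_1,v_2,\dots$ be a dense sequence in $T$, with repetitions allowed. It
suffices to prove the bound with $\min_{i\leq N}\norm{Mv_i}_2$ in place of the
infimum, because these events increase to the event in the statement. Fix $N$
and $\beta>0$, and put $\rho(a)=(\norm{a}_2^2+\beta^{-2})^{1/2}$. For
$G\in\RR^{m\times d}$, $a\in\RR^m$ and $b\in\RR^d$ define
\[
X_i(G,a,b)=\abrac{b,v_i}-\rho(Gv_i+a),\qquad
\Phi=\frac1\beta\ln\sum_{i=1}^Ne^{\beta X_i}.
\]
We claim that the gradients and Laplacians of $\Phi$ in its three arguments
satisfy
\begin{equation}\label{eq:claim}
\norm{\nabla_G\Phi}_F\leq1,\qquad (\Delta_G-\Delta_a-\Delta_b)\Phi\leq0.
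\end{equation}
The positive weights $q_i=e^{\beta(X_i-\Phi)}$ sum to one, and in each of the
three arguments
\[
\nabla\Phi=\sum_iq_i\nabla X_i,\qquad
\Delta\Phi=\sum_iq_i\Delta X_i+\beta\sum_{i,j}q_iq_j
\bigl(\abrac{\nabla X_i,\nabla X_i}-\abrac{\nabla X_i,\nabla X_j}\bigr).
\]
Put $u_i=(\nabla\rho)(Gv_i+a)$, so that $\norm{u_i}_2\leq1$. The gradients of
$X_i$ in $G$, $a$ and $b$ are $-u_iv_i^T$, $-u_i$ and $v_i$, which gives the first
half of \eqref{eq:claim}. Moreover $\Delta_bX_i=0$, and
$\Delta_GX_i=\Delta_aX_i$ because $\norm{v_i}_2=1$. Therefore
$(\Delta_G-\Delta_a-\Delta_b)\Phi=\beta\sum_{i,j}q_iq_j(\Gamma_{ii}-\Gamma_{ij})$,
where
\begin{align*}
\Gamma_{ij}&=\abrac{u_i,u_j}\abrac{v_i,v_j}-\abrac{u_i,u_j}-\abrac{v_i,v_j}\\
&=\bigl(1-\abrac{u_i,u_j}\bigr)\bigl(1-\abrac{v_i,v_j}\bigr)-1
\;\geq\;-1=\Gamma_{ii}.
\end{align*}
This proves the second half.

For $\theta\in[0,1]$ let
\[
U_\theta=\mean_{h,g}\Phi\bigl(\sqrt\theta\,M,\sqrt{1-\theta}\,h,
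\sqrt{1-\theta}\,g\bigr),\qquad \varphi(\theta)=\mean e^{tU_\theta}.
\]
Here $\mean_{h,g}$ integrates over $h$ and $g$ only, so $U_\theta$ is a function
of $M$, with gradient $\sqrt\theta\,\mean_{h,g}\nabla_G\Phi$. The first and second
derivatives of $\Phi$ are bounded. Hence $\varphi$ is continuous on $[0,1]$, and
on $(0,1)$ we may differentiate under the expectation and apply \eqref{eq:ibp} to
each of $M$, $h$ and $g$. With all derivatives of $\Phi$ evaluated at the point
that appears in $U_\theta$, this yields
\begin{align*}
\varphi'(\theta)&=\frac t2\mean\left[e^{tU_\theta}
\brac{\frac{\abrac{M,\nabla_G\Phi}}{\sqrt\theta}
-\frac{\abrac{h,\nabla_a\Phi}+\abrac{g,\nabla_b\Phi}}{\sqrt{1-\theta}}}\right]\\
&=\frac t2\mean\left[e^{tU_\theta}\Bigl(t\,\norm{\mean_{h,g}\nabla_G\Phi}_F^2
+(\Delta_G-\Delta_a-\Delta_b)\Phi\Bigr)\right]
\leq\frac{t^2}2\,\varphi(\theta),
\end{align*}
by \eqref{eq:claim}. Thus $\varphi(1)\leq e^{t^2/2}\varphi(0)$. From
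$0\leq\Phi-\max_iX_i\leq\beta^{-1}\ln N$ and
$0\leq\rho-\norm{\cdot}_2\leq\beta^{-1}$ we get
\[
U_1\geq-\min_{i\leq N}\norm{Mv_i}_2-\frac1\beta,\qquad
U_0\leq\ell(T)-E_m+\frac{\ln N}\beta.
\]
Letting $\beta\to\infty$ shows that $Y=E_m-\ell(T)-\min_{i\leq N}\norm{Mv_i}_2$
satisfies $\mean e^{tY}\leq e^{t^2/2}$. By Markov's inequality,
$\PP(Y>t)\leq e^{-t^2/2}$.
\end{proof}

\subsection{The Gaussian width by the Pythagorean theorem}

\begin{lemma}\label{lem:width}
If $T_x$ is non-empty, then $\ell(T_x)^2\leq d-\mu^2/L^2$.
\end{lemma}

\begin{proof}
Given $g$, let $v$ maximize $\abrac{g,v}$ over the compact set $T_x$, and put
$r=\max\{\abrac{g,v},0\}$. Then $f(rv)\leq0$, so \eqref{eq:lipschitz} gives
\begin{equation}\label{eq:pythagoras}
f(g)\leq L\norm{g-rv}_2=L\sqrt{\norm{g}_2^2-r^2}.
\end{equation}
The linear term of $f(g)$ has mean zero, so $\mean f(g)=\mu$. Jensen's inequality
now gives $\mu^2\leq L^2(d-\mean r^2)$, and
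$\mean r^2\geq(\mean r)^2\geq\ell(T_x)^2$.
\end{proof}

\subsection{The number of measurements}

We can now prove \cite[Theorem~3]{KRZ}, which is the following statement with
$D=d-\mu^2/L^2$.

\begin{theorem}[Kabanava, Rauhut and Zhang]\label{th:main}
Fix $x\in\RR^d$ and a non-zero $\Omega\in\RR^{p\times d}$, and define $\mu$ and
$L$ by \eqref{eq:muL}. Let $D\geq d-\mu^2/L^2$, $\tau>0$ and $0<\eps<1$, and
assume that
\begin{equation}\label{eq:m}
\frac{m^2}{m+1}\geq\brac{\sqrt D+\sqrt{2\ln(\eps^{-1})}+\tau}^2.
\end{equation}
Then a standard Gaussian matrix $M\in\RR^{m\times d}$ has the following property
with probability at least $1-\eps$. For all $\eta\geq0$ and all $w$ with
$\norm{w}_2\leq\eta$, every solution $\hat x$ of \eqref{eq:program} with $y=Mx+w$
obeys
\[
\norm{x-\hat x}_2\leq\frac{2\eta}\tau.
\]
\end{theorem}

\begin{proof}
If $T_x$ is empty, Lemma~\ref{lem:error} applies to every $M$. Otherwise take
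$t=\sqrt{2\ln(\eps^{-1})}$. By \eqref{eq:Em}, Lemma~\ref{lem:width} and
\eqref{eq:m},
\[
E_m-\ell(T_x)-t\geq\frac m{\sqrt{m+1}}-\sqrt D-t\geq\tau.
\]
By Theorem~\ref{th:escape}, the hypothesis of Lemma~\ref{lem:error} fails with
probability at most $e^{-t^2/2}=\eps$.
\end{proof}

\section{Particular analysis operators}\label{sec:explicit}

For completeness we derive \cite[Theorems~4--6]{KRZ}, using the same evaluations
of $\mu$ and $L$ as that paper. Let $s=p-\#\Lambda$ be the number of non-zero
entries of $\Omega x$. Since $\abrac{\omega_j,g}$ is centered normal with variance
$\norm{\omega_j}_2^2$,
\begin{equation}\label{eq:mu}
\mu=\sqrt{\frac2\pi}\,\sum_{j\in\Lambda}\norm{\omega_j}_2.
\end{equation}
The first two cases concern total variation.

\begin{corollary}
Let $(\Omega z)_j=z_{j+1}-z_j$ for $z\in\RR^d$ and $1\leq j\leq d-1$. Then
Theorem~\ref{th:main} applies with
\[
D=d\brac{1-\frac1\pi\brac{1-\frac{s+1}d}^2}.
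\]
\end{corollary}

\begin{proof}
All rows have norm $\sqrt2$, so $\mu=2(d-1-s)/\sqrt\pi$. Each coordinate enters at
most two differences, so $\norm{\Omega z}_1\leq2\norm{z}_1$ and $L\leq2\sqrt d$.
\end{proof}

\begin{corollary}
Let $\Omega\in\RR^{2d(d-1)\times d^2}$ list the differences of horizontally and
vertically adjacent entries of a $d\times d$ array. Then Theorem~\ref{th:main}, in
dimension $d^2$, applies with
\[
D=d^2\brac{1-\frac1\pi\brac{1-\frac1d-\frac s{2d^2}}^2}.
\]
\end{corollary}

\begin{proof}
Now $\mu=2(2d(d-1)-s)/\sqrt\pi$. Each entry has at most four neighbours, so
$\norm{\Omega z}_1\leq4\norm{z}_1$ and $L\leq4d$.
\end{proof}

For frames only the upper frame bound is needed.

\begin{corollary}
Suppose that $\norm{\Omega z}_2^2\leq B\norm{z}_2^2$ for all $z\in\RR^d$. Then
Theorem~\ref{th:main} applies with
\[
D=d-\frac2{\pi pB}\Bigl(\sum_{j\in\Lambda}\norm{\omega_j}_2\Bigr)^2.
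\]
\end{corollary}

\begin{proof}
From $\norm{\Omega z}_1^2\leq p\norm{\Omega z}_2^2$ we get $L^2\leq pB$. Combine
this with \eqref{eq:mu}.
\end{proof}

\section{Conclusions}

The recovery theorem of Kabanava, Rauhut and Zhang follows from two pointwise
estimates, \eqref{eq:claim} and \eqref{eq:pythagoras}, with no loss in the number
of measurements, the failure probability or the error bound. The analysis operator
enters only through the function $f$. The width estimate uses nothing about $f$
beyond its positive homogeneity, its Lipschitz constant and its non-negative
Gaussian mean.

\end{document}
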